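# Improving Fisher-Masked Sharpness-Aware Minimization with Data Order for Optimal Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization with a Fisher mask (FSAM) is known to drive the average squared gradient norm to zero at the rate $O((bT)^{-1/2})$, where $T$ is the number of steps and $b$ is the batch size. That guarantee treats mini-batches as independent (*although training runs in epochs*), assumes bounded gradients, and contains terms proportional to the number of parameters. In this paper, we keep the FSAM update and analyze the order of the data. Under ordinary reshuffling, we prove the rate $O((bT)^{-2/3})$, with no gradient bound and no dimension factor. With momentum and every second epoch reversed, the rate becomes $O((bT)^{-4/5})$. We also introduce a *Fisher order*, which balances the examples on the masked coordinates and makes both rates depend on the Fisher spectrum. For a fixed ratio between the gradient bound and the optimizer's stabilizer, we prove matching lower bounds for every spectrum. They hold for all data orders, masks and constant hyper-parameters.

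## 1 Introduction

Pretrained language models are usually fine-tuned by making repeated passes over a small training set with an adaptive optimizer. Sharpness-aware minimization (SAM; Foret et al., 2021) regularizes this process by taking each gradient at adversarially perturbed weights. Zhong et al. (2022) propose **Fisher SAM** (FSAM), which perturbs only the parameters with the largest empirical Fisher information. Their main theorem gives the rate $O((bT)^{-1/2})$ under AMSGrad learning rates (Reddi et al., 2018).

That theorem does not use the fact that an epoch visits each example once, so that the gradient noise largely cancels. Adaptive learning rates disturb this cancellation, because they change during the epoch and depend on the noise itself. The usual estimate of their effect costs a factor of the dimension $d$. This leaves a question: ***how fast can FSAM converge when it runs in epochs, and which property of the data determines the rate?***

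We answer it in terms of one quantity $\Psi$, a truncated trace of the centered Fisher matrix. The main step charges all changes of the learning rates to the diagonal of this matrix. Its square root is Lipschitz in the weights, which removes the dimension from the analysis.

We make two contributions. (1) We prove a dimension-free convergence theorem for FSAM with momentum and unbounded gradients. It improves the exponent from $1/2$ to $2/3$, and to $4/5$ with mirrored epochs. (2) We prove that both exponents, and the dependence on the Fisher spectrum, are optimal among all data orders.

## 2 Related Work

**SAM with adaptive learning rates.** Sun et al. (2023) obtain the $O((bT)^{-1/2})$ rate with momentum, again with bounded gradients and terms proportional to $d$. Cheng et al. (2025, 2026) remove the gradient bound for other SAM variants. Their rate is $\tilde O(T^{-1/4})$ for the unsquared norm, which corresponds to the same exponent. Si and Yun (2023) show that a fixed radius $\rho$ can leave an error of order $L^2\rho^2$.

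**Improving the data order.** Reshuffled SGD attains the exponent $2/3$ (Mishchenko et al., 2020; Nguyen et al., 2021), also with momentum (Qiu et al., 2024). Reshuffled Adam with fixed parameters reaches a neighborhood of stationarity (Zhang et al., 2022). GraB (Lu et al., 2022) improves on reshuffling by balancing gradients, and Carrell et al. (2025) adapt such reordering to approximately low-rank gradients.

Rajput et al. (2022) propose reversing every second epoch. Shaw and Whalley (2025) show that this reversal, combined with momentum, gives a bias of fourth order in the step size. Rajput et al. (2022) and Cha et al. (2023) prove lower bounds for arbitrary permutations on strongly convex problems.

Shuffling, balancing and mirroring are thus existing ideas. Our work differs from these papers in three respects: 1) *the optimizer*: we allow coordinatewise adaptive learning rates and masked perturbations at no cost in dimension; 2) *the rate*: its leading term depends on the whole Fisher spectrum and has no logarithm; 3) *optimality*: we give a nonconvex lower bound for each spectrum.

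## 3 Methodology

We first recall FSAM, then define the data orders, and finally state the convergence theorem.

### 3.1 Sharpness-Aware Minimization with Fisher Mask

**Preliminary.** The objective is $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$, with $n\ge2$ and $f(x_0)-\inf f\le\Delta$. We write $f_B$ for the average over a batch $B$. An epoch has $\tau=n/b$ steps, where $b$ divides $n$, and $K$ epochs have $T=K\tau$ steps. Products, quotients, powers and inequalities of vectors are coordinatewise. Define

$$\xi_i(x)=\nabla f_i(x)-\nabla f(x),\qquad \Sigma(x)=\frac1n\sum_i\xi_i(x)\xi_i(x)^\top .$$

We call $\Sigma$ the centered Fisher matrix and write $V(x)\in\mathbb R^d$ for its diagonal. The diagonal empirical Fisher is $F=\frac1n\sum_i(\nabla f_i)^2\ge V$.

**FSAM.** Fix $\gamma,\delta>0$, $\rho\ge0$ and $\beta_1,\beta_2\in[0,1)$. Start from $u_{-1}=v_{-1}=0$ and $\hat v_{-1}=\delta^2\mathbf 1$. Given a batch $B_t$ and a mask $m_t\in\{0,1\}^d$, FSAM computes

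$$
\begin{aligned}
\epsilon_t&=\rho\,\frac{m_t\nabla f_{B_t}(x_t)}{\|\nabla f_{B_t}(x_t)\|}, & g_t&=\nabla f_{B_t}(x_t+\epsilon_t),\\
u_t&=\beta_1u_{t-1}+(1-\beta_1)g_t, & v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
\hat v_t&=\max(\hat v_{t-1},v_t), & x_{t+1}&=x_t-\gamma u_t/\sqrt{\hat v_t},
\end{aligned}
$$

with $0/0=0$. Zhong et al. (2022) analyze $\beta_1=0$ and use momentum in their main experiments. We allow any rule for the masks $m_t$, and we write $\eta=\gamma/\delta$.

### 3.2 FSAM with Fisher Order

Let $M$ bound $\|\xi_i(x)\|$ for all $i$ and $x$. For a real random variable $Z$, let $\|Z\|_{\psi_2}=\inf\{\lambda>0:\mathbb E e^{Z^2/\lambda^2}\le2\}$, which is a norm.

**Fact 1** (Kulkarni et al., 2024, Theorem 1). *For any vectors $a_1,\dots,a_n$ of Euclidean norm at most one, there are random signs $\chi_1,\dots,\chi_n$ such that $\|\langle e,\sum_{l\le s}\chi_la_l\rangle\|_{\psi_2}\le10\|e\|$ for all $s$ and all vectors $e$.*

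Aden-Ali (2026) samples such signs in linear time, with a different absolute constant.

> **Algorithm 1: Fisher order at a point $x$ with mask $m$**
>
> 1. Draw a uniform permutation $\pi$. If $m=0$, return it.
> 2. Repeat $\lceil\log_2n\rceil$ times:
>    - Draw signs by Fact 1 for the vectors $(m\,\xi_{\pi(s)}(x)/M,\ \mathbf e_s)/\sqrt2\in\mathbb R^{d+n}$, where $\mathbf e_s$ is the $s$-th standard basis vector.
>    - List the positive examples in their current order, followed by the negative examples in reverse order. Call the result $\pi$.
> 3. Return a uniformly random cyclic shift of $\pi$.

The reordering rule is Chobanyan's, in the algorithmic form of Harvey and Samadi (2014). Appending $\mathbf e_s$ follows Harshaw et al. (2024).

Training proceeds in *cycles*. At the start of a cycle, we choose a mask, run Algorithm 1 at the current weights with fresh randomness, and cut the order into $\tau$ batches. A run uses one of two schemes.

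- A **plain** cycle is one epoch. We set $\theta=1$.
- A **mirrored** cycle is two epochs, and the second visits the same batches backwards. We take $K$ even and set $\theta=\min\{1,(1-\beta_1)\tau\}$.

The ordering mask may differ from the perturbation masks. In particular, plain cycles with $m=0$ are ordinary random reshuffling.

Let $\mu_j(x,m)$ be the eigenvalues of the principal submatrix of $\Sigma(x)$ selected by $m$. We measure the quality of the order by

$$\Psi^2(x,m)=\sum_j\min\{M^2,\,n\mu_j(x,m)\}+n\sum_{j:\,m_j=0}V_j(x).$$

### 3.3 Theoretical Analysis

All proofs are in Appendix A.

**Assumption 1** ($L$-smooth). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Bounded variance). $\operatorname{tr}\Sigma(x)\le\sigma^2$ for all $x$.

**Assumption 3** (Bounded gradient, optional). $\|\nabla f_i(x)\|_\infty\le G$ for all $i$ and $x$. We set $G=\infty$ when this is not assumed.

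Zhong et al. (2022) state smoothness for $f$, but their proof applies it to each $f_i$. Sun et al. (2023) state it as we do.

By Assumption 2, we can take $\sigma\le M\le\sigma\sqrt n$. Let $\Psi\in[\sigma,\sigma\sqrt n]$ be a constant that bounds $\Psi(x,m)$ at the start of every cycle. The value $\sigma\sqrt n$ is always valid.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose that Assumptions 1 and 2 hold and that*

$$\eta L\le c\,\min\Big\{1-\beta_1,\ \frac{1}{\tau\log^4(2n)}\Big\}.$$

*Then FSAM with plain or mirrored cycles satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\le C\kappa\,\mathcal B,$$

*where*

$$\mathcal B=\frac{\Delta}{\eta T}+\Big(\frac{\theta\eta L\Psi}{b}\Big)^2+L^2\rho^2+\frac{\sigma^2}{bT},\qquad 
\kappa=1+\frac{\min\{G,\ M+L\rho+\sqrt{\eta LT\mathcal B}\}}{\delta}.$$

The bound of Zhong et al. (2022) has the leading terms

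$$\frac G\delta\Big(\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{b}+L^2\rho^2\Big),$$

together with terms proportional to $d/T$. Theorem 1 has no dimension factor. Even for $\Psi=\sigma\sqrt n$, it multiplies the noise term $\eta L\sigma^2/b$ by $\theta^2\eta L\tau$, which vanishes with the learning rate.

## 4 Main Results

**FSAM converges faster than $(bT)^{-1/2}$.** Define

$$\mathcal R_1=\Big(\frac{L\Delta\Psi}{bT}\Big)^{2/3},\qquad \mathcal R_2=\Big(\frac{L\Delta\sqrt{n\Psi}}{bT}\Big)^{4/5}.$$

**Corollary 1.** *Under Assumptions 1 and 2, let $p\in\{1,2\}$, $\rho\le\sqrt{\mathcal R_p}/L$, and*

$$\eta L\tau=\min\Big\{\frac{c}{\log^4(2n)},\ \Big(\frac{n^2L\Delta}{K\Psi^2}\Big)^{1/(2p+1)}\Big\}.$$

*For $p=1$, use plain cycles and any $\beta_1\le1-1/\tau$. For $p=2$, use mirrored cycles and $\beta_1=1-\eta L/c$. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le C'\Big(1+\frac{\min\{G,M+\sqrt{L\Delta}\}}{\delta}\Big)\Big(\mathcal R_p+\frac{nL\Delta\log^4(2n)+\sigma^2}{bT}\Big)$$

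*for an absolute constant $C'$.*

The bound depends on $b$ and $T$ only through $bT$, so the linear speedup in the batch size is preserved.

**No data order is faster.** The next result holds for each Fisher spectrum separately.

**Theorem 2.** *Fix $L,\Delta,\delta,M>0$, $\tau\ge16$ and $p\in\{1,2\}$. Let $\bar\mu_1\ge\dots\ge\bar\mu_r>0$, with $r\le n$ and $\sigma^2:=\sum_j\bar\mu_j\le M^2$. Put $\Psi^2=\sum_j\min\{M^2,n\bar\mu_j\}$, and take $K$ large enough that $\mathcal R_p\le\min\{L\Delta,\Psi^2/n^2\}$.*

*There is a problem with initial gap at most $\Delta$ such that:*

1. *Assumptions 1–3 hold with $G=\delta$, and $\|\xi_i\|\le M$.*
2. *Everywhere, $\Sigma$ has rank at most $r$ and its $j$-th largest eigenvalue is at most $\bar\mu_j$.*
3. *For all $\gamma,\beta_2,\rho$, all masks, and every choice of one permutation per epoch, FSAM satisfies*
$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\ge10^{-7}\,\mathcal R_p .$$

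*For $p=1$, item 3 covers all $\beta_1\le1-1/\tau$. For $p=2$, it covers all $\beta_1\in[0,1)$.*

The permutations may be chosen with full knowledge of the problem. On any problem with these bounds on $\xi_i$ and $\Sigma$, the full ordering mask gives $\Psi(x,\mathbf 1)\le\Psi$. Hence, for fixed $G/\delta\ge1$ and large $T$, the best worst-case rate of FSAM over all data orders is $\Theta(\mathcal R_1)$ without momentum and $\Theta(\mathcal R_2)$ with momentum.

**The dimension also disappears under independent sampling.** Our treatment of the learning rates applies to the sampling model of Zhong et al. (2022) as well.

**Proposition 1.** *Let Assumptions 1–3 hold, let $\beta_1=0$, and let each batch consist of $b$ fresh independent uniform examples. There are absolute constants $c,C>0$ such that $\eta L\le c$ implies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le C\Big(1+\frac G\delta\Big)\Big(\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}{b}+L^2\rho^2+\frac{\sigma^2}{bT}\Big).$$

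## 5 Analysis and Discussion

### 5.1 Parameter Analysis

Table 1 lists the leading terms with $L,\Delta,\sigma,M$ and $\kappa$ held fixed. For its last row, eigenvalues $\mu_j\le M^2j^{-a}$ with $a>1$ give $\Psi^2=O_a(M^2n^{1/a})$.

| Data order | Plain, $\beta_1=0$ | Mirrored, with momentum |
|---|---|---|
| Independent batches (Zhong et al., 2022) | $(bT)^{-1/2}$ | not applicable |
| Random reshuffling | $n^{1/3}(bT)^{-2/3}$ | $n^{3/5}(bT)^{-4/5}$ |
| Fisher order, rank $r$ | $r^{1/3}(bT)^{-2/3}$ | $n^{2/5}r^{1/5}(bT)^{-4/5}$ |
| Fisher order, decay $j^{-a}$ | $n^{1/(3a)}(bT)^{-2/3}$ | $n^{2/5+1/(5a)}(bT)^{-4/5}$ |

*Table 1: Rates for FSAM. The last two rows use the full ordering mask.*

The admissible radius also grows. Corollary 1 allows $\rho$ of order $(bT)^{-1/3}$ or $(bT)^{-2/5}$, whereas Zhong et al. (2022) take $\rho=O((bT)^{-1/2})$.

### 5.2 Does the Fisher Mask Matter for Convergence?

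The perturbation mask enters our proof only through $\|\epsilon_t\|\le\rho$. The ordering mask enters the rate. If it has $k$ ones, eigenvalue interlacing and $V\le F$ give

$$\Psi^2(x,m)\le\min\{kM^2,\ \Psi^2(x,\mathbf 1)\}+n\sum_{j:\,m_j=0}F_j(x).$$

*Among masks of size $k$, this bound is minimized by keeping the $k$ largest Fisher values, which is the selection rule of FSAM.*

## 6 Conclusion

We determined how fast FSAM can converge when it runs in epochs. The optimal exponent is $2/3$ without momentum and $4/5$ with momentum. In both cases, the data enter the leading term through a truncated trace of the centered Fisher matrix. The upper bounds have no dimension factor and do not require bounded gradients.

## Limitations

The faster rates concern finite training sets and many epochs. Theorem 1 requires a smaller learning rate than the earlier theorem, and $\mathcal R_p$ can dominate the remainder only when $K$ is at least of order $n^2L\Delta/\Psi^2$. The radius must still shrink with $T$.

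Reshuffling and mirroring need no extra gradients. A nonzero ordering mask needs one pass of per-example gradients per cycle, and storage for their masked entries.

Optimality refers to the FSAM update with constant hyper-parameters and $b\le n/16$, in unrestricted dimension. Full-batch and variance-reduced methods reach $O(1/K)$. We do not determine the optimal dependence on $G/\delta$, and we report no experiments.

## A Appendix

### A.1 Missing Proof of Theorem 1

We write $\|a\|_h^2=\langle h,a^2\rangle$. The symbol $\lesssim$ hides absolute constants that do not depend on the choice of $c\le1/3$. Set

$$h_t=\gamma/\sqrt{\hat v_t},\qquad \alpha_t=h_{t-1}-h_t\ge0 .$$

Thus $h_{-1}=\eta\mathbf 1$. We extend the sequence by $h_t=h_{T-1}$ for $t\ge T$.

**Lemma 1.** *Fix $x$ and $m$. For a unit vector $e$, let $r(e)=\sqrt{n\,e^\top\Sigma(x)e}$, replaced by its minimum with $M$ when $e$ is supported on $m$. Every prefix sum $\Pi_s=\sum_{l\le s}\xi_{\pi(l)}(x)$ of the output of Algorithm 1 satisfies*

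$$\|\langle e,\Pi_s\rangle\|_{\psi_2}\le34\,r(e).$$

*Proof.* Consider one round with current order $\pi$, and put $W_s=\sum_{l\le s}\chi_l\xi_{\pi(l)}$. Apply Fact 1 with the test vector $(0,(\langle e,\xi_{\pi(l)}\rangle)_l)$. If $e$ is supported on $m$, apply it also with $(e,0)$. This gives

$$\|\langle e,W_s\rangle\|_{\psi_2}\le15\,r(e),$$

conditionally on $\pi$ and hence unconditionally.

For $m=0$, independent fair signs satisfy the same bound by Hoeffding's inequality. Running steps 2 and 3 with such signs keeps $\pi$ uniform, so the argument below covers this case too.

After reordering, the prefix that ends at a positive position $s$ has sum $(\Pi_s+W_s)/2$. Since $\Pi_n=0$, the prefix that ends just before a negative position $s$ has sum $-(\Pi_s-W_s)/2$. This assigns distinct old positions to the new prefixes of lengths $1,\dots,n-1$. The prefix of length $n$ has sum zero.

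Let $J$ be an independent uniform index in $\{1,\dots,n\}$. By this assignment, the new prefix sums $\Pi'_s$ satisfy

$$\|\langle e,\Pi'_J\rangle\|_{\psi_2}\le\tfrac12\|\langle e,\Pi_J\rangle\|_{\psi_2}+\tfrac{15}2r(e).$$

Initially the norm is at most $2n\,r(e)$, because $|\langle e,\xi_i\rangle|\le r(e)$. After step 2 it is therefore at most $17r(e)$. After a cyclic shift by $J$, the prefix sum of length $s$ is $\Pi_{J+s}-\Pi_J$, with indices modulo $n$. Both indices are uniform, and the triangle inequality gives the claim. ∎

The next lemma replaces the usual estimate $\sum_t\|\alpha_t\|_1\le d\eta$. A related summation by parts for squared gradients appears in Wang et al. (2023).

**Lemma 2.** *Let $\eta\mathbf 1\ge a_0\ge\dots\ge a_{l+1}\ge0$. For all nonnegative vectors $\phi_k$,*

$$\sum_{k=0}^l\langle a_k-a_{k+1},\phi_k\rangle\le\eta\|\phi_0\|_1+\sum_{k=1}^l\langle a_k,\phi_k-\phi_{k-1}\rangle. \tag{1}$$

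*Moreover, $\sqrt V$ is $L$-Lipschitz, and for all points $y_k$,*

$$\sum_{k=0}^l\langle a_k-a_{k+1},V(y_k)\rangle\le\eta\sigma^2+2\eta\sigma L\sum_{k=1}^l\|y_k-y_{k-1}\|. \tag{2}$$

*Proof.* Inequality (1) is summation by parts. Since $\sqrt{V_j}$ is the root mean square of $\xi_{i,j}$ over $i$,

$$\|\sqrt{V(x)}-\sqrt{V(y)}\|^2\le\frac1n\sum_i\|\xi_i(x)-\xi_i(y)\|^2\le L^2\|x-y\|^2 .$$

The last step uses that centering reduces a second moment. By Cauchy–Schwarz, $\|V(x)-V(y)\|_1\le2\sigma L\|x-y\|$. Now (2) follows from (1). ∎

Let $[t]$ be the first step of the cycle containing $t$. Define

$$S_t=\frac1b\sum_{s=[t]}^{t-1}\sum_{i\in B_s}\xi_i(x_{[t]}),\qquad \bar S_t=\sum_{i\ge0}\omega_iS_{t-i},\qquad \omega_i=(1-\beta_1)\beta_1^i,$$

with $S_T=0$ and $S_t=0$ for $t<0$. The noise of a complete cycle sums to zero, so

$$S_{t+1}-S_t=\frac1b\sum_{i\in B_t}\xi_i(x_{[t]})\qquad(0\le t<T).$$

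**Lemma 3.** *There are deterministic weights $\lambda_i\ge0$ with sum one, and random vectors $A_t$ that vanish for $t<0$, such that $\bar S_t^2\le\sum_i\lambda_iA_{t-i}^2$. Conditionally on the history just before the order of the current cycle is drawn,*

$$\big\|\,\|A_t\|^2\big\|_{L^2}\lesssim\frac{\theta^2\Psi^2}{b^2},\qquad \|A_{t,j}\|_{\psi_2}^2\le C_0\,\frac{\theta^2\tau}{b}\,V_j(x_{[t]}),\qquad C_0=136^2 .$$

*Proof.* If $\theta=1$, take $A_t=S_t$ and $\lambda_i=\omega_i$. Otherwise the cycles are mirrored. Counting time from the start of a cycle, we have $S_{\tau+s}=-S_{\tau-s}$, so the $S_t$ sum to zero over each cycle.

Put $A_t=2(1-\beta_1)\sum_{s=[t]}^tS_s$. Then $A_t-A_{t-1}=2(1-\beta_1)S_t$, also at cycle boundaries. Summation by parts gives

$$\bar S_t=\tfrac12A_t-\tfrac12\sum_{i\ge1}\omega_{i-1}A_{t-i}.$$

In both cases, Jensen's inequality gives the bound on $\bar S_t^2$.

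Each $bS_t$ is a prefix sum from Lemma 1 or its negative. Hence $\|\langle e,A_t\rangle\|_{\psi_2}\le136\,\theta r(e)/b$. Coordinate vectors give the second estimate.

For the first estimate, use the orthonormal basis formed by the eigenvectors of the masked submatrix and the unmasked coordinate vectors. In this basis $\sum_er(e)^2=\Psi^2(x_{[t]},m)$. The claim follows from Minkowski's inequality and $\|Z^2\|_{L^2}\lesssim\|Z\|_{\psi_2}^2$. ∎

We now remove the noise by passing to virtual iterates, in the spirit of Mania et al. (2017). Define

$$\tilde g_t=g_t-(S_{t+1}-S_t),\qquad \tilde u_t=\sum_{i=0}^t\omega_i\tilde g_{t-i},\qquad z_t=x_t+h_{t-1}\bar S_t .$$

Then $z_0=x_0$ and $\tilde u_t=u_t-(\bar S_{t+1}-\bar S_t)$, so

$$z_{t+1}=z_t-h_t\tilde u_t-\alpha_t\bar S_t. \tag{3}$$

Let $H$ be the smallest multiple of the cycle length that is at least $1/(1-\beta_1)$. Put $q=\eta LH$, so that $q\le3c$. Split time into blocks $I_k=[kH,(k+1)H)\cap[0,T)$, and let $k(t)$ be the index of the block containing $t$. Note that $[t]$ lies in the same block as $t$.

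Write $w_k=z_{\min\{kH,T\}}$ and $\nabla_k=\nabla f(w_k)$. With sums over $0\le t<T$, set

$$X=\sum_t\|\nabla_{k(t)}\|_{h_t}^2,\qquad P=\sum_t\|\tilde u_t\|_{h_t}^2,\qquad Y=\frac1H\sum_t\|\bar S_t\|_{\alpha_t}^2,\qquad Q=P+Y,$$

$$N=\eta L^2\sum_t\big(\eta^2\|\bar S_t\|^2+\eta^2\|\bar S_{[t]}\|^2+\rho^2\big),\qquad \Gamma=\max_k f(w_k)-\inf f .$$

**Lemma 4.** *On every run, $\Gamma+X+P\lesssim\Delta+N+\sqrt q\,(X+Q)$.*

*Proof.* **Movement within a block.** Let

$$D_k^2=2\eta\sum_{t\in I_k}\big(H\|\tilde u_t\|_{h_t}^2+\|\bar S_t\|_{\alpha_t}^2\big),\qquad\text{so that}\qquad\sum_kD_k^2=2\eta HQ .$$

Apply Cauchy–Schwarz to (3) in each coordinate, using $\sum_{t\in I_k}h_t\le H\eta\mathbf 1$ and $\sum_t\alpha_t\le\eta\mathbf 1$. For $t\in I_k$ this yields

$$\|w_{k+1}-w_k\|\le D_k,\qquad \|x_t-w_k\|\le D_k+\eta\|\bar S_t\|. \tag{4}$$

Consequently,

$$\eta L^2\sum_t\big(\|x_t-w_{k(t)}\|^2+\|x_{[t]}-w_{k(t)}\|^2\big)\lesssim N+q^2Q. \tag{5}$$

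**Error of the direction.** By definition,

$$\tilde g_t=\nabla f(x_{[t]})+\nabla f_{B_t}(x_t+\epsilon_t)-\nabla f_{B_t}(x_{[t]}).$$

Smoothness, $\|\epsilon_t\|\le\rho$ and (5) give $\eta\sum_t\|\tilde g_t-\nabla_{k(t)}\|^2\lesssim N+q^2Q$. With the convention $\nabla_{-1}=0$, we have

$$\tilde u_t-\nabla_{k(t)}=\sum_{i=0}^t\omega_i(\tilde g_{t-i}-\nabla_{k(t-i)})-\sum_{l=0}^{k(t)}\beta_1^{\,t-lH+1}(\nabla_l-\nabla_{l-1}).$$

The first sum is controlled by Jensen's inequality. In the second, $\beta_1^{\,t-lH+1}\le e^{-(k(t)-l)}$. By Young's convolution inequality and $\|\nabla_0\|^2\le2L\Delta$, its squared norms add up to at most $3H(2L\Delta+2\eta HL^2Q)$. Therefore

$$\mathcal E:=\eta\sum_t\|\tilde u_t-\nabla_{k(t)}\|^2\lesssim N+q\Delta+q^2Q. \tag{6}$$

**Descent.** Smoothness and (3) give

$$f(w_{k+1})\le f(w_k)-\sum_{t\in I_k}\langle\nabla_k,h_t\tilde u_t+\alpha_t\bar S_t\rangle+\tfrac L2D_k^2 .$$

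Use the identity $2\langle\nabla_k,h_t\tilde u_t\rangle=\|\nabla_k\|_{h_t}^2+\|\tilde u_t\|_{h_t}^2-\|\tilde u_t-\nabla_k\|_{h_t}^2$, and sum over any initial segment of blocks. With $U=\sum_t\|\nabla_{k(t)}\|_{\alpha_t}^2$, Cauchy–Schwarz gives

$$\max\{\Gamma,\tfrac12(X+P)\}\le\Delta+\tfrac12\mathcal E+qQ+\sqrt{HUY}. \tag{7}$$

To bound $U$, apply (1) with $a_k=h_{kH-1}$ and $\phi_k=\nabla_k^2$:

$$U\le2\eta L\Delta+\sum_{k\ge1:\,kH<T}\big(2\sqrt\eta\,L\,\|\nabla_{k-1}\|_{a_k}D_{k-1}+\eta L^2D_{k-1}^2\big).$$

Each block $I_{k-1}$ in this sum has $H$ steps, and $a_k\le h_t$ on it. Hence $\sum_k\|\nabla_{k-1}\|_{a_k}^2\le X/H$, and

$$HU\le2q\Delta+2\sqrt2\,q\sqrt{XQ}+2q^2Q .$$

Since $Y\le Q$, it follows that $\sqrt{HUY}\lesssim\sqrt q\,(\Delta+X+Q)$. Substituting this and (6) into (7) proves the lemma. ∎

It remains to bound $Y$, which measures the effect of changing learning rates. Put $\ell=4\log(b/(\eta L))$ and define

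$$N_0=\eta T\Big(\frac{\theta\eta L\sigma}{b}\Big)^2,\qquad Z=\frac\eta H\sum_t\Big\|\Big(A_t^2-\frac{C_0\ell\theta^2\tau}{b}V(x_{[t]})\Big)_+\Big\|_1,$$

$$R=\Delta+N+N_0+Z+\eta\sigma^2/b .$$

**Lemma 5.** *If $c$ is small enough, then on every run $\sqrt q\,Y\le\sqrt q\,P+C_1R$, for an absolute constant $C_1$. Moreover, $\|R\|_{L^2}\lesssim\eta T\mathcal B$.*

*Proof.* Lemma 3 and $\alpha_t\le\eta\mathbf 1$ give

$$Y\le\frac1H\sum_i\lambda_i\sum_t\langle\alpha_{t+i},A_t^2\rangle\le Z+\frac{C_0\theta^2\zeta}{b}\,\sup_i\sum_t\langle\alpha_{t+i},V(x_{[t]})\rangle,$$

where $\zeta=\ell\tau/H$. For $t\in I_k$, we have

$$V(x_{[t]})\le2V(w_k)+2\Big(\sqrt{V(x_{[t]})}-\sqrt{V(w_k)}\Big)^2 .$$

For the first term, use (2) with $a_k=h_{kH+i-1}$. The path in (2) has at most $T/H$ segments, so by (4) its length is at most $\sqrt{2\eta TQ}$. For the second term, use the Lipschitz property of $\sqrt V$ and (5). We obtain

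$$Y-Z\lesssim\zeta\big(\eta\sigma^2/b+\sqrt{N_0Q}+N+q^2Q\big). \tag{8}$$

Let $q_0=\eta L\tau\le c/\log^4(2n)$. Then $\ell=4\log(n/q_0)\ge1$. Since $\tau\le H$,

$$\sqrt q\,\max\{\zeta,\zeta^2\}\le\sqrt{q_0}\,\ell^2\lesssim1 .$$

In particular, $\zeta q^2\lesssim q^{3/2}$. For small $c$, Young's inequality turns (8) into

$$Y-\tfrac12Q\lesssim Z+\zeta(\eta\sigma^2/b+N)+\zeta^2N_0 .$$

The left side equals $(Y-P)/2$. Multiplying by $\sqrt q$ proves the first claim.

For the second claim, Lemma 3 and Minkowski's inequality give

$$\|N\|_{L^2}\lesssim\eta T\big((\theta\eta L\Psi/b)^2+L^2\rho^2\big).$$

If a random variable $A$ has $\|A\|_{\psi_2}^2\le s$, then $y_+^2\le e^y$ implies $\|(A^2-\ell s)_+\|_{L^2}\le\sqrt2\,s\,e^{-\ell/2}$. Apply this conditionally to each $A_{t,j}$, and sum using $\sum_jV_j\le\sigma^2$. Since $e^{-\ell/2}=(\eta L/b)^2$, we get $\|Z\|_{L^2}\lesssim N_0$. Finally, $\sigma\le\Psi$ gives $N_0\le\eta T\mathcal B$. ∎

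**Proof of Theorem 1.** For small $c$, Lemmas 4 and 5 give $\Gamma+X+P+\sqrt q\,Y\lesssim R$ on every run. By (5),

$$\sum_t\|\nabla f(x_t)\|_{h_t}^2\lesssim X+N+q^2Q\lesssim R .$$

Next we bound the learning rates from below. We have $\|\nabla_k\|^2\le2L\Gamma$ and $L^2D_k^2\le2LqQ$. Also $L\eta\|\bar S_t\|\le L\eta\tau M\le M$. Thus (4) gives

$$\|g_t\|\le\|\nabla_{k(t)}\|+L\|x_t-w_{k(t)}\|+L\rho+M\lesssim M+L\rho+\sqrt{LR}.$$

In addition, $\|g_t\|_\infty\le G$. Every entry of $h_t$ is at least $\gamma/(\delta+\max_s\|g_s\|_\infty)$, so

$$\sum_t\|\nabla f(x_t)\|^2\lesssim\frac R\eta\Big(1+\frac{\min\{G,\ M+L\rho+\sqrt{LR}\}}{\delta}\Big).$$

Take expectations, using $\mathbb ER\le\|R\|_{L^2}$ and $\mathbb ER^{3/2}\le\|R\|_{L^2}^{3/2}$. Lemma 5 completes the proof. ∎

**Proof of Corollary 1.** Here hidden constants may depend on the fixed value of $c$. Put $E=L\Delta/K$, $A=\Psi/n$ and $q_0=\eta L\tau$. Then

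$$\mathcal R_p^{\,2p+1}=E^{2p}A^2. \tag{9}$$

Both choices of $\beta_1$ satisfy the condition of Theorem 1. The first term of $\mathcal B$ is $E/q_0$, which lies between $\mathcal R_p$ and $\mathcal R_p+E\log^4(2n)/c$. The second term is $(\theta q_0A)^2\lesssim q_0^{2p}A^2\le\mathcal R_p$. The third is at most $\mathcal R_p$.

Hence $\mathcal B\lesssim E/q_0+\sigma^2/(bT)$, and $\eta LT\mathcal B\lesssim L\Delta+\sigma^2$. By (9), also $L^2\rho^2\le\max\{E,A^2\}\le L\Delta+\sigma^2$. Since $\sigma\le M$, these estimates give the stated bound on $\kappa\mathcal B$. ∎

### A.2 Missing Proof of Theorem 2

We use the chain function of Carmon et al. (2020). Let $\operatorname{prog}(w)$ be the largest $j$ with $|w_j|>1/2$, or zero if there is none.

**Fact 2** (Arjevani et al., 2023, Lemma 2). *For every $D$ there is $\Phi:\mathbb R^D\to\mathbb R$ with a $152$-Lipschitz gradient such that:*

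- *$\Phi(0)-\inf\Phi\le12D$ and $\|\nabla\Phi\|_\infty\le23$;*
- *$\nabla\Phi(w)$ vanishes beyond coordinate $\operatorname{prog}(w)+1$;*
- *$\|\nabla\Phi(w)\|\ge1$ whenever $\operatorname{prog}(w)<D$.*

**The problem.** Keep $E$, $A$ and $q_0$ as in (9), and now write $\theta=\min\{1,(1-\beta_1)\tau\}$. Set

$$\varepsilon=10^{-3}\sqrt{\mathcal R_p},\qquad \lambda=\frac{152\,\varepsilon}{L},\qquad D=\Big\lfloor\frac{L\Delta}{1824\,\varepsilon^2}\Big\rfloor,$$

$$a_j=\frac{\min\{M,\sqrt{n\bar\mu_j}\}}{2n},\qquad \varepsilon_j=\frac{2\varepsilon a_j}{A}.$$

Then $\sum_j\varepsilon_j^2=\varepsilon^2$. The hypothesis on $K$ gives $\varepsilon_j\le a_j/2$ and $D\ge L\Delta/(2000\varepsilon^2)\ge500$.

Let $\phi_j(0)=0$, and let $\phi_j'(y)$ be $Ly$ clipped to $[-\varepsilon_j,\varepsilon_j]$. On $\mathbb R^r\times\mathbb R^D$, start at the origin and define

$$f_i(y,w)=\sum_{j=1}^r\big[\phi_j(y_j)+a_j(n\mathbb 1_{i=j}-1)y_j\big]+\varepsilon\lambda\,\Phi(w/\lambda).$$

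Each $f_i$ is $L$-smooth. The linear terms average to zero, so the initial gap is at most $12D\varepsilon\lambda\le\Delta$. We have $\|\xi_i\|\le M/2+A/2\le M$. The matrix $\Sigma$ is supported on the $y$ variables, where it equals $n\operatorname{diag}(a^2)-aa^\top\preceq\operatorname{diag}(\bar\mu)$.

Finally, replace each variable by $\nu^{-1/2}$ times the sum of its own group of $\nu$ new coordinates. This preserves smoothness, the gap, gradient norms and the nonzero spectrum. The gradients are bounded, so $\|\nabla f_i\|_\infty\le\delta$ for large $\nu$. This proves items 1 and 2.

On this problem $\hat v_t=\delta^2\mathbf 1$ for all $t$. In the variables $(y,w)$, each step therefore subtracts $\eta u_t$. The perturbation vanishes in every variable in which the unperturbed batch gradient vanishes. We distinguish two cases.

**Case 1: $\theta q_0\ge2^{14}\varepsilon/A$, and the $y$ variables oscillate.** Fix $j$, so that $\theta q_0a_j\ge2^{13}\varepsilon_j$. An epoch consists of one step that uses example $j$ and at most two runs of steps that do not. During a run, $g_{t,j}\le-a_j/2$ for every perturbation. Thus $s_t=-u_{t,j}$ satisfies

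$$s_t\ge\beta_1s_{t-1}+(1-\beta_1)a_j/2 .$$

Put $\bar s=\theta a_j/128$. While $s_t$ is below $\bar s$, it increases by at least $(1-\beta_1)a_j/4$ per step. Once it reaches $\bar s$, it stays at least $\bar s$ for the rest of the run. Each run therefore has three consecutive, possibly empty, phases: $s_t\le-\bar s$, then $|s_t|<\bar s$, then $s_t\ge\bar s$.

The number of steps in the middle phase is at most

$$1+\frac{8\bar s}{(1-\beta_1)a_j}\le1+\frac\tau{16}.$$

In each outer phase, $y_{t,j}$ moves monotonically by at least $\eta\bar s$ per step. The number of its steps with $|y_{t,j}|<\varepsilon_j/L$ is at most

$$1+\frac{2\varepsilon_j}{L\eta\bar s}\le1+\frac\tau{32}.$$

In total, at most $7+\tau/4\le3\tau/4$ steps per epoch have $|y_{t,j}|<\varepsilon_j/L$. At every other step, $|\partial_{y_j}f|=\varepsilon_j$. Summing over $j$, the average squared gradient norm is at least $\varepsilon^2/4$.

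**Case 2: $\theta q_0<2^{14}\varepsilon/A$, and the chain is too long.** Let $s=4T/D$. By (9) and $\mathcal R_p\le A^2$, we have $\mathcal R_p/E\ge1$. Also $s/\tau\le0.008\,\mathcal R_p/E$. Recall that $\theta=1$ when $p=1$. For both values of $p$, (9) gives

$$\eta Ls\min\{1,(1-\beta_1)s\}\le\theta q_0\,\frac s\tau\max\Big\{1,\frac s\tau\Big\}^{p-1}\le\frac{2^{14}\varepsilon}{A}\cdot0.008\Big(\frac{\mathcal R_p}{E}\Big)^p<1. \tag{10}$$

Let $J_t=\max_{t'\le t}\operatorname{prog}(w_{t'}/\lambda)$. Apply Fact 2 once to the unperturbed gradient and once to the perturbed gradient. It follows that the $w$-parts of $g_0,\dots,g_t$ vanish beyond coordinate $J_t+2$. On those coordinates, $u_t=0$ and $w_{t+1}=0$.

During the next $\lfloor s\rfloor$ steps, each such coordinate moves by at most

$$23\,\varepsilon\eta s\min\{1,(1-\beta_1)s\}<\lambda/2,$$

by (10). Hence $J_{t+\lfloor s\rfloor+1}\le J_t+2$, and $J_T\le2\lceil T/s\rceil\le D/2+2<D$. Fact 2 now gives $\|\nabla f(x_t)\|\ge\varepsilon$ for every $t\le T$.

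In both cases, the average is at least $\varepsilon^2/4\ge10^{-7}\mathcal R_p$. ∎

### A.3 Missing Proof of Proposition 1

Here write $\nabla_t=\nabla f(x_t)$ and $\zeta_t=\nabla f_{B_t}(x_t)-\nabla_t$, so that $\|g_t-\nabla_t-\zeta_t\|\le L\rho$. Given the past, $\zeta_t$ has mean zero and coordinatewise second moment $V(x_t)/b$. Let

$$X=\mathbb E\sum_t\|\nabla_t\|_{h_t}^2,\qquad W=\mathbb E\sum_t\|x_{t+1}-x_t\|^2\le3\eta X+3\eta^2T(\sigma^2/b+L^2\rho^2).$$

Since $\mathbb E\langle\nabla_t,h_{t-1}\zeta_t\rangle=0$, smoothness gives

$$\tfrac12X\le\Delta+\tfrac12\eta TL^2\rho^2+\tfrac L2W+\mathbb E\sum_t\langle\nabla_t,\alpha_t\zeta_t\rangle .$$

We decouple the last term by a weighted Young inequality, as in Ward et al. (2019). Coordinates with $V_j(x_t)=0$ contribute nothing. On the others,

$$\alpha_t|\nabla_t\zeta_t|\le\frac{b\,h_{t-1}\nabla_t^2\zeta_t^2}{8V(x_t)}+\frac2b\,\alpha_tV(x_t).$$

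After summing and taking expectations, the first part is at most

$$\tfrac18\,\mathbb E\sum_t\|\nabla_t\|_{h_{t-1}}^2\le\tfrac14(\eta L\Delta+X+\eta L^2W).$$

By (2), the second part is at most

$$\frac2b\big(\eta\sigma^2+2\eta\sigma L\sqrt{TW}\big)\le\frac{2\eta\sigma^2}{b}+2LW+\frac{2\eta^2L\sigma^2T}{b^2}.$$

Insert the bound on $W$ and take $c$ small. This yields

$$X\lesssim\Delta+\eta\sigma^2/b+\eta T(\eta L\sigma^2/b+L^2\rho^2).$$

Every entry of $h_t$ is at least $\gamma/(\delta+G)$, and the proposition follows. ∎
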